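\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Characterizations of the Exponential Distribution by\\ Two-Sided Random Shifts of Unknown Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equation $X_{n-k:n-1}+\xi/n\eqd X_{n-k:n}+\xi/k$ is studied for a non-degenerate parent and an independent shift $\xi$ of unknown law. Three neighboring equations of this form force the shift, and up to location the parent, to be exponential. No assumption is made on smoothness, support or moments. If the parent is non-negative, with a density that is analytic on $[0,\infty)$ and positive at zero, two equations with the same $n$ suffice and one does not. The infinite system indexed by all multiples of a pair $(n,k)$ is also solved. Its solutions are skew logistic parents, ranging from the exponential to the logistic, with explicit shifts.
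\end{abstract}

\section{Introduction and main results}

Let $X_1,X_2,\ldots$ be independent copies of a non-degenerate real random variable $X$ with cdf $F$, and let $X_{j:n}$ be the $j$th smallest of the first $n$. Let $\xi$ be a real random variable independent of the sample. For integers $1\le k\le n-1$, we denote by $S(n,k)$ the two-sided random shift equation
\begin{equation}\label{S}
X_{n-k:n-1}+\frac1n\,\xi\eqd X_{n-k:n}+\frac1k\,\xi .
\end{equation}
Throughout, $Z$ is unit exponential. All the equations $S(n,k)$ hold when
\begin{equation}\label{exp}
X\eqd c+\mu Z,\qquad \xi\eqd \mu Z\qquad\text{for some real $c$ and some $\mu>0$}.
\end{equation}
Converses of such identities are surveyed in \cite{GKS}. Those closest to our subject fall into two groups.

In the first group the shift is prescribed. Weso{\l}owski and Ahsanullah \cite{WA} showed that (\ref{S}) with a unit exponential $\xi$ characterizes the exponential parent. The one-sided equations, which compare either side of (\ref{S}) with $X_{n-k+1:n}$, are treated in \cite{WA,CLS}. Exponential shifts of opposite signs are treated in \cite{ANY}.

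In the second group the shift has the law of the parent. Denote by $\mathcal A$ the class of cdf's with $F(0)=0$ whose density $f$ is real-analytic on $[0,\infty)$, the origin included, and satisfies $f(0)>0$. Chakraborty and Yanev \cite{CY} proved, under analyticity of this kind, that (\ref{S}) with $\xi\eqd X$ characterizes the exponential distribution. They used the Maclaurin series method of Arnold and Villase\~nor \cite{AV}, which is applied to one-sided equations in \cite{MO} and, with several shifts, in the recent paper \cite{ADMO}. Earlier, Huang \cite{H} had obtained a characterization from two consecutive R\'enyi representations whose summands are distributed as the parent.

In both groups the law of the shift is known once the parent is. We ask whether the equations themselves can determine it. There are then two unknown distributions, with no link assumed between them. We have not found this question in the literature. Our main result answers it without any regularity condition.

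\begin{theorem}\label{T1}
Fix $1\le k\le n-1$. For any non-degenerate $X$ and any $\xi$, the following are equivalent.
\begin{enumerate}
\item[(i)] Relation (\ref{exp}) holds.
\item[(ii)] The three equations $S(n,k)$, $S(n+1,k)$ and $S(n+1,k+1)$ hold.
\item[(iii)] Both sides of (\ref{S}) are distributed as $X_{n-k+1:n}$.
\end{enumerate}
\end{theorem}

For example, (\ref{exp}) follows from
\[
X_1+\frac\xi2\eqd X_{1:2}+\xi,\qquad
X_{2:2}+\frac\xi3\eqd X_{2:3}+\xi,\qquad
X_{1:2}+\frac\xi3\eqd X_{1:3}+\frac\xi2 .
\]
A priori, $X$ and $\xi$ may be discrete, may take both signs, and may have no moments. Within $\mathcal A$, removing the hypothesis $\xi\eqd X$ from the theorem of \cite{CY} costs exactly one more equation.

\begin{theorem}\label{T2}
(a) Let $F\in\mathcal A$, let $\xi$ be arbitrary, and let $1\le k<l\le n-1$. Then $S(n,k)$ and $S(n,l)$ both hold if and only if (\ref{exp}) holds with $c=0$.

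(b) For every $1\le k\le n-1$ there are a non-exponential $F\in\mathcal A$ and a shift $\xi\ge0$ that satisfy $S(n,k)$.
\end{theorem}

We do not know whether (a) remains true, up to location, for arbitrary parents. The choice of equations does matter, since even infinitely many may have other solutions. The next theorem finds all of them when $n$ and $k$ grow in proportion.

\begin{theorem}\label{T3}
Fix $1\le k\le n-1$ and put $q=k/n$. A non-degenerate $X$ and a shift $\xi$ satisfy $S(mn,mk)$ for all $m=1,2,\ldots$ if and only if, for some real $c$, some $\gamma>0$ and some $0\le\alpha\le\gamma$,
\begin{equation}\label{skew}
X\eqd c+\alpha\log U-\gamma\log(1-U),\qquad
\xi\eqd\gamma\sum_{i=0}^\infty q^iJ_iZ_i .
\end{equation}
Here $U$ is uniform on $(0,1)$, the $Z_i$ are unit exponential, the $J_i$ take the values $0$ and $1$ with $\PP(J_i=0)=q(1-\alpha/\gamma)$, and all these variables are independent.
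\end{theorem}

The parents in (\ref{skew}) belong to the quantile-based skew logistic family \cite{SK}, which was characterized in \cite{ANY} by prescribed exponential shifts. For $\alpha=0$ we recover (\ref{exp}), with the shift in the autoregressive form of Gaver and Lewis \cite{GL}. For $\alpha=\gamma$ the parent is logistic, and $\xi/\gamma$ is the Poissonian exponential functional studied in \cite{BBY}.

Section 2 contains three lemmas. The first two show that the equations themselves supply the integrability we need. The theorems are proved in Section 3.

\section{Preliminaries}

For a given pair $(n,k)$ we write
\[
j=n-k,\qquad q=k/n,\qquad A=X_{j:n-1},\qquad B=X_{j:n},\qquad \bar F=1-F .
\]
The event $B\le x<A$ means that $X_n\le x$ and exactly $j-1$ of the earlier observations are at most $x$. Hence, for every $F$,
\begin{equation}\label{D}
D(x):=\PP(B\le x)-\PP(A\le x)=\binom{n-1}{k}F^j(x)\bar F^k(x).
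\end{equation}
A single equation already controls both left tails.

\begin{lemma}\label{L1}
If $S(n,k)$ holds, then $\E e^{-tX}$ and $\E e^{-t\xi}$ are finite for all small $t>0$.
\end{lemma}

\begin{proof}
Put
\[
p_+(y)=\PP(B+\xi/n\le y<B+\xi/k),\qquad p_-(y)=\PP(B+\xi/k\le y<B+\xi/n).
\]
By $S(n,k)$,
\begin{equation}\label{pm}
p_+(y)-p_-(y)=\PP(B+\xi/n\le y)-\PP(A+\xi/n\le y)=\E D(y-\xi/n)\ge0 .
\end{equation}
The event defining $p_+(y)$ forces $\xi>0$ and $B\le y$. Also $\PP(B\le y)\le\binom nj F^j(y)$.

Take $M>0$ so large that $\PP(|\xi|\le M)\ge1/2$, $\PP(|B|\le M)\ge1/2$ and $F(-M)\le1/2$. Let $x\le-2M$ and $x-M\le y\le x$. On the event $|\xi|\le M$ we have $x-2M\le y-\xi/n\le-M$. Thus (\ref{D}) and (\ref{pm}) give
\[
p_+(y)\ge 2^{-k-1}F^j(x-2M).
\]
For fixed $B$ and $\xi$, the set of $y$ with $B+\xi/n\le y<B+\xi/k$ has length at most $\xi^+$. Averaging over $y\in[x-M,x]$, we therefore obtain
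\[
2^{-k-1}F^j(x-2M)\le\binom nj F^j(x)\,\E\min(1,\xi^+/M).
\]
The last expectation tends to zero as $M\to\infty$. So, for $M$ large enough, $F(x-2M)\le F(x)/2$ for all $x\le-2M$. It follows that $F(x)=O(e^{\theta x})$ as $x\to-\infty$, for some $\theta>0$.

Next, restricting to $|B|\le M$ and using (\ref{pm}) again,
\[
\tfrac12\,\PP\bigl(n(y+M)<\xi\le k(y-M)\bigr)\le p_-(y)\le p_+(y)=O(e^{\theta y}),\qquad y\to-\infty .
\]
Put $z=k(y-M)$. Since $n>k$, the interval on the left eventually contains $(z-1,z]$. Hence $\PP(z-1<\xi\le z)=O(e^{\theta z/k})$ as $z\to-\infty$, and the lemma follows.
\end{proof}

We may now use Laplace transforms for small $t\ge0$. Recall that two finite measures coincide if their transforms are finite and equal on an interval. Let $Q$ be the quantile function of $X$, and define
\[
\phi(t)=\E e^{-t\xi},\qquad h(t)=\frac1{\phi(t)},\qquad H_m(t)=m\,h(t/m),
\]
\[
I_t(a,b)=\int_0^1e^{-tQ(u)}u^{a-1}(1-u)^{b-1}\,du,\qquad
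G_{a,b}(z)=\int_0^z u^{a-1}(1-u)^{b-1}\,du .
\]
Thus $I_t(a,b)$ is the transform of the measure with distribution function $G_{a,b}(F(x))$. Writing $\psi_Y(t)=\E e^{-tY}$ and $C=X_{j+1:n}$, we have
\begin{equation}\label{psi}
\psi_A=\frac{I_t(j,k)}{I_0(j,k)},\qquad
\psi_B=\frac nk\,\frac{I_t(j,k+1)}{I_0(j,k)},\qquad
\psi_C=\frac nj\,\frac{I_t(j+1,k)}{I_0(j,k)} .
\end{equation}
The classical triangle rule for order statistics (see \cite{DN}) reads
\begin{equation}\label{tri}
I_t(a,b)=I_t(a+1,b)+I_t(a,b+1).
\end{equation}
When the transforms are finite, $S(n,k)$ is equivalent to $\psi_A(t)\phi(t/n)=\psi_B(t)\phi(t/k)$, that is, to
\begin{equation}\label{key}
H_k(t)\,I_t(j,k)=H_n(t)\,I_t(j,k+1)\qquad\text{for all small }t>0 .
\end{equation}
Finally, integration by parts gives
\begin{equation}\label{Dhat}
\psi_B(t)-\psi_A(t)=t\widehat D(t),\qquad \widehat D(t):=\int_{-\infty}^\infty e^{-tx}D(x)\,dx ,
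\end{equation}
and $\widehat D(t)>0$ because $X$ is non-degenerate.

To control the right tails we compare two equations.

\begin{lemma}\label{L2}
If $S(n,k)$ and $S(n_1,k_1)$ hold with $k<k_1$, then $X$ and $\xi$ have finite moments of all orders.
\end{lemma}

\begin{proof}
The subscript $1$ marks objects that belong to $(n_1,k_1)$.

(i) We first show that $\E\xi<\infty$. The function $\Lambda=-\log\phi$ is continuous and concave on some interval $[0,\delta)$, with $\Lambda(0)=0$ and $\Lambda'(0+)=\E\xi\in(-\infty,\infty]$. By $S(n,k)$ and (\ref{Dhat}),
\begin{equation}\label{Delta}
\Delta(t):=\Lambda(t/k)-\Lambda(t/n)=\log\frac{\psi_B(t)}{\psi_A(t)}\sim t\widehat D(t),\qquad t\downarrow0 .
\end{equation}
Likewise $\Delta_1(t)\sim t\widehat D_1(t)$.

Suppose that $\E\xi=\infty$. Then $\Lambda$ is positive and increasing just to the right of zero, and $\widehat D(t)\to\infty$ by (\ref{Delta}). Let $\varepsilon>0$. As $k_1>k$, formula (\ref{D}) gives $D_1(x)\le\varepsilon D(x)$ for all large $x$, so $\widehat D_1(t)\le\varepsilon\widehat D(t)+O(1)$. Hence $\Delta_1(t)=o(\Delta(t))$. On the other hand, for small $s>0$, monotonicity and concavity give
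\[
\int_0^s\Delta(t)\,\frac{dt}t=\int_{s/n}^{s/k}\Lambda(t)\,\frac{dt}t\le\Lambda(s)\log\frac nk
\]
and
\[
\int_0^s\Delta_1(t)\,\frac{dt}t=\int_{s/n_1}^{s/k_1}\Lambda(t)\,\frac{dt}t\ge\frac{\Lambda(s)}{n_1}\log\frac{n_1}{k_1}.
\]
These bounds contradict $\Delta_1=o(\Delta)$.

Thus $\E\xi$ is finite, and $\widehat D(t)$ stays bounded as $t\downarrow0$ by (\ref{Delta}). The monotone function $\bar F^k$ is then integrable on $(0,\infty)$, so $\bar F^k(x)=O(1/x)$ as $x\to\infty$.

(ii) Put $V(x)=\PP(\xi>x)$. Assume that $\bar F^k(x)=O(x^{-r})$ for some $r>0$, and let $p=r(k+1)/k$. We claim that $V(x)$ and $\bar F^k(x)$ are both $O(x^{-p})$.

Each of $B$, $A_1$ and $B_1$ can exceed $x$ only if at least $k+1$ observations do. Together with Lemma \ref{L1}, this shows that both tails of these three variables are $O(x^{-p})$. Choose $\varepsilon>0$ with $\lambda:=(1-2\varepsilon)n_1/k_1>1$. By $S(n_1,k_1)$,
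\begin{align*}
V(k_1x)&\le\PP\bigl(B_1+\xi/k_1>(1-\varepsilon)x\bigr)+\PP(B_1<-\varepsilon x)\\
&=\PP\bigl(A_1+\xi/n_1>(1-\varepsilon)x\bigr)+\PP(B_1<-\varepsilon x)\\
&\le V(\lambda k_1x)+\PP(A_1>\varepsilon x)+\PP(B_1<-\varepsilon x).
\end{align*}
So $V(x)-V(\lambda x)=O(x^{-p})$. Summing over $x,\lambda x,\lambda^2x,\ldots$ gives $V(x)=O(x^{-p})$. Now $S(n,k)$ yields
\[
\bar F^k(3x)\,\PP(\xi\ge-x)\le\PP(A+\xi/n>2x)=\PP(B+\xi/k>2x)\le\PP(B>x)+V(x),
\]
which proves the claim.

Starting from $r=1$ and repeating (ii), we see that both right tails decay faster than every power. The left tails are covered by Lemma \ref{L1}.
\end{proof}

The last lemma is the characterization of \cite{WA}. We include a proof because we need it for parents that are not known to be continuous.

\begin{lemma}\label{L3}
Suppose that $S(n,k)$ holds and that $h(t)=1+\mu t$ for some real $\mu$ and all small $t>0$. Then $\mu>0$ and (\ref{exp}) holds.
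\end{lemma}

\begin{proof}
Here $H_m=m+\mu t$, so (\ref{key}) and (\ref{tri}) give $\mu t\,I_t(j+1,k)=nI_t(j,k+1)-kI_t(j,k)$. Since $kI_0(j,k)=1/\binom{n-1}k$, formulas (\ref{D}), (\ref{psi}) and (\ref{Dhat}) turn this into
\[
\mu\,I_t(j+1,k)=\int_{-\infty}^\infty e^{-tx}F^j(x)\bar F^k(x)\,dx .
\]
Hence $\mu>0$, $\xi\eqd\mu Z$, and
\[
\mu\,G_{j+1,k}(F(x))=\int_{-\infty}^xF^j(y)\bar F^k(y)\,dy .
\]
As $G_{j+1,k}$ is continuous and strictly increasing, $F$ is continuous. The right-hand side is then continuously differentiable. So is $F$ on the open interval where $0<F<1$, and differentiation gives $\mu F'=1-F$ there. Thus $\bar F(x)=e^{-(x-c)/\mu}$ on that interval, for some $c$. By continuity the interval is $(c,\infty)$.
\end{proof}

\section{Proofs of the Theorems}

We shall use one computation twice. If $Q(u)=c+\alpha\log u-\gamma\log(1-u)$, then $I_t$ is a multiple of a beta integral, and
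\begin{equation}\label{beta}
\frac{I_t(a,b+1)}{I_t(a,b)}=\frac{b+\gamma t}{a+b+(\gamma-\alpha)t}.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Assume (i). Then $H_m=m+\mu t$, and (\ref{beta}) with $\alpha=0$, $\gamma=\mu$ gives (\ref{key}) for every pair of indices. With (\ref{psi}) and (\ref{tri}) it also gives $\psi_C/\psi_A=n/(n+\mu t)=\phi(t/n)$. So (ii) and (iii) hold.

Assume (ii). By Lemma \ref{L1} and (\ref{key}), for small $t>0$,
\begin{align*}
H_k\,I_t(j,k)&=H_n\,I_t(j,k+1),\\
H_k\,I_t(j+1,k)&=H_{n+1}\,I_t(j+1,k+1),\\
H_{k+1}\,I_t(j,k+1)&=H_{n+1}\,I_t(j,k+2).
\end{align*}
Subtract the second and third lines from the first. By (\ref{tri}), the result is
\[
(H_k-H_{k+1})\,I_t(j,k+1)=(H_n-H_{n+1})\,I_t(j,k+1).
\]
The parent cancels, and we are left with a linear equation for $h=1/\phi$:
\begin{equation}\label{lin}
k\,h\Bigl(\frac tk\Bigr)-(k+1)\,h\Bigl(\frac t{k+1}\Bigr)
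=n\,h\Bigl(\frac tn\Bigr)-(n+1)\,h\Bigl(\frac t{n+1}\Bigr).
\end{equation}
By Lemma \ref{L2}, applied to $S(n,k)$ and $S(n+1,k+1)$, the function $h$ is infinitely differentiable on some interval $[0,\delta)$. Differentiating (\ref{lin}) $r$ times at $0+$, we get
\[
h^{(r)}(0)\Bigl[\bigl(k^{1-r}-(k+1)^{1-r}\bigr)-\bigl(n^{1-r}-(n+1)^{1-r}\bigr)\Bigr]=0 .
\]
For $r\ge2$ the bracket is positive, because $x^{1-r}$ is strictly convex and $k<n$. So the Taylor series of $h$ is $1+\mu t$, where $\mu=\E\xi$. Consequently $\E\xi^r=r!\,\mu^r$ for all $r$. These moments satisfy Carleman's condition, so $\xi\eqd\mu Z$ and $h(t)=1+\mu t$. Lemma \ref{L3} gives (i).

Assume (iii). By Lemma \ref{L1}, $\psi_A=\psi_C\,h(t/n)$ and $\psi_B=\psi_C\,h(t/k)$ for small $t>0$. The triangle rule says that $n\psi_A=k\psi_B+j\psi_C$, so $H_n=H_k+j$. In terms of $g(t)=(h(t)-1)/t$, this reads $g(t)=g(qt)$. As in \cite{G}, we iterate toward zero. Since $g(0+)=\E\xi$ exists in $(-\infty,\infty]$, we have $g(t)=\lim_i g(q^it)=\E\xi$. Thus $g$ is a finite constant, and Lemma \ref{L3} gives (i).
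\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
(a) Only necessity needs proof. After rescaling $X$ and $\xi$, we may assume that $f(0)=1$. Put
\[
L_k(t)=\log\frac{\psi_A(t)}{\psi_B(t)}=\log\frac kn-\log\Bigl(1-\frac{I_t(j+1,k)}{I_t(j,k)}\Bigr),
\]
and define $L_l$ in the same way from the pair $(n,l)$. By Lemma \ref{L1}, $L_k(t)=\log\phi(t/k)-\log\phi(t/n)$ for small $t>0$, and similarly for $L_l$. We can therefore eliminate the shift:
\begin{equation}\label{elim}
L_k(t/l)-L_k(t/n)=L_l(t/k)-L_l(t/n).
\end{equation}
Since $X\ge0$, both sides are analytic for $t>0$, and (\ref{elim}) holds for all $t>0$. It also holds for the parent $F^*(x)=1-e^{-x}$, whose associated quantities we mark with an asterisk.

Suppose that $F\ne F^*$. In the spirit of \cite{AV}, we consider the first Maclaurin coefficient at which they differ:
\[
F(x)-F^*(x)=dx^r+O(x^{r+1}),\qquad d\ne0,\quad r\ge2 .
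\]
The bounded function $G_{a,b}(F(x))-G_{a,b}(F^*(x))$ then equals $dx^{a+r-1}+O(x^{a+r})$ near zero. Moreover,
\[
I_t(a,b)=t\int_0^\infty e^{-tx}G_{a,b}(F(x))\,dx,\qquad I^*_t(a,b)=\frac{(a-1)!}{(t+b)_a},
\]
where $(x)_a=x(x+1)\cdots(x+a-1)$. Hence, as $t\to\infty$,
\[
I_t(a,b)/I_t^*(a,b)=1+d\,(a)_r\,t^{1-r}+O(t^{-r}).
\]
Since $j[(j+1)_r-(j)_r]=r(j)_r$, it follows that
\[
\frac{I_t(j+1,k)}{I_t(j,k)}=\frac j{n+t}+dr\,(j)_r\,t^{-r}+O(t^{-r-1}).
\]
Thus $L_k(t)-L_k^*(t)\sim dr\,(n-k)_r\,t^{-r}$, and likewise for $l$. Subtracting from (\ref{elim}) its version for $F^*$ and comparing leading terms, we find
\[
\frac{n^r-k^r}{(n-k)_r}=\frac{n^r-l^r}{(n-l)_r}.
\]
This is impossible, because
\[
\frac{n^r-k^r}{(n-k)_r}=\frac{n^{r-1}+n^{r-2}k+\cdots+k^{r-1}}{(n-k+1)\cdots(n-k+r-1)}
\]
is strictly increasing in $k$ for $r\ge2$.

So $F=F^*$. Equation (\ref{key}) now says that $(1+t)\phi(t)$ is unchanged when $t$ is replaced by $qt$. This function tends to $1$ at zero, so it equals $1$, and $\xi\eqd Z$.

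\medskip
(b) Let $\bar F(x)=(1-\varepsilon)e^{-x}+\varepsilon e^{-2x}$ for $x\ge0$. Then $\PP(A>x)$ and $\PP(B>x)$ are linear combinations of the functions $e^{-ix}$, with $k\le i\le2n$ and $k+1\le i\le2n$ respectively. Therefore
\[
\psi_A(t)=\frac{N_A(t)}{\prod_{i=k}^{2n}(t+i)},\qquad
\psi_B(t)=\frac{N_B(t)}{\prod_{i=k+1}^{2n}(t+i)},
\]
where $N_A$ and $N_B$ are real polynomials that depend continuously on $\varepsilon$. As $t\to\infty$, we have $\psi_B(t)\sim(n!/k!)(1+\varepsilon)^jt^{-j}$ and $\psi_A/\psi_B\to q$. In particular $N_B$ has degree exactly $n$.

For $\varepsilon=0$ the zeros of $N_B$ are $-(n+1),\ldots,-2n$, and $\psi_A/\psi_B=q+k(1-q)/(t+k)$. For small $\varepsilon>0$ its zeros $-\lambda_1,\ldots,-\lambda_n$ are thus real and simple, with $\lambda_i>k$, and
\[
\frac{\psi_A(t)}{\psi_B(t)}=q+\frac{b_0}{t+k}+\sum_{i=1}^n\frac{b_i}{t+\lambda_i}.
\]
As $\varepsilon\to0$, we have $b_0\to k(1-q)$ and $b_i\to0$ for $i\ge1$. Fix $\varepsilon>0$ so small that $b_0>\sum_{i\ge1}|b_i|$. Then $b_0e^{-kx}+\sum_{i\ge1} b_ie^{-\lambda_ix}>0$ for $x\ge0$, so $\psi_A/\psi_B$ is the transform of a random variable $W\ge0$ with finite mean.

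Let $\xi=k\sum_{i\ge0}q^iW_i$, where the $W_i$ are independent copies of $W$. Then $\phi(t/k)=\psi_W(t)\phi(t/n)$, which is $S(n,k)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Suppose that $S(mn,mk)$ holds for all $m\ge1$. Lemmas \ref{L1} and \ref{L2} apply, so $h(t)=1+\mu t+\kappa t^2+O(t^3)$ with $\mu=\E\xi$ and some real $\kappa$. Taking means in $S(n,k)$ gives $\mu(1/k-1/n)=\int D(x)\,dx$, so $\mu>0$.

(i) We first expand the equations to second order. For $0<u<1$ put
\[
\pi(u)=u^j(1-u)^k,\qquad v(u)=-\log(1-u),\qquad d\nu=\frac{du}{u(1-u)}.
\]
Then $dv=u\,d\nu$ and $d(\pi^m)=m(j-nu)\pi^m\,d\nu$. Equation (\ref{key}) for $(mn,mk)$ reads
\[
\int_0^1\bigl[(1-u)H_{mn}-H_{mk}\bigr]e^{-tQ}\pi^m\,d\nu=0 .
\]
Inserting the expansion of $h$, we obtain for fixed $m$
\[
\int_0^1e^{-tQ}\,d(\pi^m)-\mu t\int_0^1e^{-tQ}\pi^m\,dv
=\frac{\kappa t^2}m\int_0^1\Bigl(\frac1k-\frac{1-u}n\Bigr)\pi^m\,d\nu+O(t^3).
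\]
Since $\int d(\pi^m)=0$, we have $\int\pi^m\,d\nu=(n/j)\int\pi^m\,dv$. The coefficient of $t^2$ on the right is therefore $(\sigma/m)\int\pi^m\,dv$, where $\sigma=\kappa(n+k)/(nk)$.

Write $Q=\mu v+R$ and compare the coefficients of $t$ and $t^2$. Using
\[
\int_0^1 v\,d(\pi^m)=-\int_0^1\pi^m\,dv,\qquad \int_0^1 v^2\,d(\pi^m)=-2\int_0^1 v\pi^m\,dv,
\]
we get, for all $m\ge1$,
\begin{gather}
\int_0^1R\,d(\pi^m)=0,\label{m1}\\
\frac12\int_0^1R^2\,d(\pi^m)+\mu\int_0^1R\,d(v\pi^m)=\frac\sigma m\int_0^1\pi^m\,dv .\label{m2}
\end{gather}

(ii) These relations determine the parent. The function $\pi$ increases on $(0,j/n)$ and decreases on $(j/n,1)$. For $s>s_0:=-\log\pi(j/n)$, let $u_-(s)<u_+(s)$ be the two solutions of $\pi(u)=e^{-s}$, and put
\[
\rho(s)=R(u_+(s)),\qquad w(s)=v(u_+(s))-v(u_-(s)).
\]
The function $w$ is smooth and increasing, $w(s_0+)=0$, and $0<w(s)\le v(u_+(s))\le s/k$.

By the Weierstrass theorem in the variable $e^{-s}$, a signed measure on $(s_0,\infty)$ vanishes if every $e^{-ms}$, $m\ge1$, is integrable against it with integral zero. Relation (\ref{m1}) says that
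\[
\int_{s_0}^\infty\bigl[R(u_+(s))-R(u_-(s))\bigr]e^{-ms}\,ds=0,\qquad m\ge1 .
\]
Hence $R(u_-(s))=\rho(s)$ for almost all $s$. The first integral in (\ref{m2}) then vanishes. Also $\int_0^1\pi^m\,dv=m\int_{s_0}^\infty we^{-ms}\,ds$, so (\ref{m2}) becomes
\[
\mu\int_{s_0}^\infty\rho\;d\bigl(we^{-ms}\bigr)=\sigma\int_{s_0}^\infty we^{-ms}\,ds .
\]
Now $\rho=Q(u_+)-\mu v(u_+)$ is a difference of two non-decreasing functions. Both are bounded near $s_0$. Both are $O(s)$ at infinity, because almost everywhere
\[
Q(u_+)=Q(u_-)+\mu w\le Q(j/n)+\mu s/k .
\]
We may therefore integrate by parts, which gives
\[
\int_{s_0}^\infty e^{-ms}\,w(s)\,\bigl[\mu\,d\rho(s)+\sigma\,ds\bigr]=0,\qquad m\ge1 .
\]
Since $w>0$, the measure in brackets vanishes. Thus $\rho(s)=c-\sigma s/\mu$ almost everywhere, for some $c$, and $Q=c+\mu v+(\sigma/\mu)\log\pi$ almost everywhere. As $Q$ is monotone, this holds everywhere. It has the form
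\[
Q(u)=c+\alpha\log u-\gamma\log(1-u),
\]
and monotonicity near the two endpoints forces $\alpha\ge0$ and $\gamma\ge0$.

(iii) It remains to decide which of these parents admit a shift. By (\ref{key}) and (\ref{beta}), with $t$ replaced by $mkt$, each equation $S(mn,mk)$ is equivalent to
\[
\phi(t)=\phi(qt)\,\frac{1+(\gamma-\alpha)qt}{1+\gamma t}\qquad\text{for small }t>0 .
\]
This condition does not involve $m$. As $\phi(0+)=1$, it is equivalent to
\begin{equation}\label{prod}
\phi(t)=\prod_{i=0}^\infty\frac{1+(\gamma-\alpha)q^{i+1}t}{1+\gamma q^it}\qquad\text{for small }t>0 .
\end{equation}
The product is analytic for $\operatorname{Re}t>0$. A finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point of that transform \cite[Ch.~II, Theorem 5b]{W}. So if (\ref{prod}) holds, then $\E e^{-t\xi}$ is finite and equals the product for all $t>0$.

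When $\alpha>\gamma$, the product vanishes at $t=1/((\alpha-\gamma)q)$, which is impossible. Hence $\alpha\le\gamma$, and $\gamma>0$ because $X$ is non-degenerate. For such parameters the $i$th factor in (\ref{prod}) is the transform of $\gamma q^iJ_iZ_i$. Thus (\ref{prod}) holds exactly when $\xi$ has the law in (\ref{skew}). This proves both directions.
\end{proof}

\noindent{\bf Remark.} The shifts on the two sides of (\ref{S}) must have a common law for Theorem \ref{T1} to hold. By (\ref{psi}) and (\ref{beta}), every parent in (\ref{skew}) satisfies
\[
X_{n-k:n-1}+\frac{(\gamma-\alpha)Z}{n}\eqd X_{n-k:n}+\frac{\gamma Z}{k}
\]
for all $1\le k\le n-1$, where $Z$ is independent of the sample.

\end{document}
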